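# Hierarchical Split Federated Learning: Tight Approximation Limits for Model Splitting and Aggregation under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical split federated learning (HSFL) spreads an $L$-layer model over $M$ computing tiers that serve $N$ clients. Lin *et al.* select its cut layers and aggregation intervals by applying a descent heuristic to a latency objective derived from their convergence bound. We determine how well this objective can be minimized.

First, we compute a $(1+\eta)$-approximation in time $(30/\eta)^{4M}$ times a polynomial. This is a polynomial-time approximation scheme when each tier has at most half as many entities as the tier below. Under the randomized Exponential Time Hypothesis (ETH), the exponent $M\log(1/\eta)$ is optimal up to a constant factor for every small fixed $\eta$.

Second, let the number of tiers be unrestricted and put $S=\max\{M,L,N\}$. Under the same hypothesis, for each fixed $a\ge3$, the best ratio attainable in randomized time $2^{O(\log^aS)}$ is $\Theta(\log^2S/(a\log\log S))$. Every constant ratio is NP-hard.

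The lower bounds let $M$ grow and use heterogeneous resources. They hold with equal layer workloads, symmetric links and no memory limits.

## I. Introduction

Much of the data available for training sits on devices too weak to train a large model. Federated learning [2] leaves the data in place, and split federated learning (SFL) [3] also moves part of the model to a server. HSFL [1] extends this idea to any number of tiers between the devices and the cloud. Two decisions govern its speed.

- **Model splitting (MS)** fixes one sequence of cut layers for all clients. Each round lasts until the slowest client finishes, and which client is slowest depends on the cuts.
- **Model aggregation (MA)** fixes how often each tier synchronizes. Longer intervals save communication but weaken the convergence guarantee, by an amount that also depends on the cuts.

Lin *et al.* [1] combine these decisions in one optimization problem. They state without proof that it is NP-hard and propose block coordinate descent (BCD), with no approximation guarantee. We ask how much better any algorithm can do.

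The answer depends on the depth of the hierarchy. We establish the following results.

- BCD can miss the optimum by an arbitrarily large factor, even with two tiers (Proposition 1).
- The joint problem has a deterministic $(1+\eta)$-approximation running in time $(30/\eta)^{4M}\cdot\mathrm{poly}$ (Theorem 1). Under randomized ETH, and for small fixed $\eta$, the exponent has the optimal order (Theorem 2).
- For unrestricted depth, we give matching bounds on the ratio attainable with a given running time, from quasi-polynomial time up to $\exp(S^{\alpha/\log\log S})$ for a constant $\alpha>0$. The lower bound assumes randomized ETH. We also show that every constant ratio is NP-hard (Proposition 2 and Theorem 3).

These are worst-case results about the optimization problem of [1], not about measured training time.

Sec. II reviews earlier work and Sec. III states the problem. Sec. IV gives the algorithms, Sec. V the lower bounds, and Sec. VI concludes. Proofs are in the Appendix.

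## II. Related Work

Several hardness results are known for split learning. Ganian *et al.* [4] prove a hardness factor of $3/2$ and give a $5$-approximation for a problem of assigning clients to helpers and scheduling them. Papageorgiou *et al.* [5] prove NP-hardness for a three-tier problem that includes assigning clients to aggregators. Wei *et al.* [6] obtain NP-hardness from sub-model placement. On the algorithmic side, Wei and Chen [7] optimize two-tier SFL by a grid search over two latency budgets. The hardness results above all concern problems with an assignment decision. In [1], routes and resources are given. We know of no earlier hardness proof or approximation guarantee for that problem with a growing number of tiers.

MS can also be written as a robust shortest path problem, which minimizes the largest of several additive path costs. Li *et al.* [8] give a quasi-polynomial-time polylogarithmic approximation for that problem. Makarychev *et al.* [9] study the $\ell_p$ version and gain a $\log\log$ factor by allowing more time. Proposition 2 applies these ideas, and we claim no novelty for its rounding step. Carlson *et al.* [10] prove hardness $\Omega(\log^2n/(\log\log n)^4)$ on $n$-vertex graphs, assuming NP has no subexponential-time algorithms.

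That lower bound does not transfer directly to HSFL, because it is free to choose the graph and every edge cost. In HSFL, each computing or transmission cost is a quantity of the model divided by a quantity of the network. Without memory limits, every nondecreasing sequence of cuts is allowed. Theorem 1 exploits this structure, and the main construction for Theorem 3 (Lemma 4) overcomes it.

We borrow three further ideas. The recursive gap amplification in Lemma 3, with its square-root growth step, comes from [10]; we add random sampling and simultaneous growth in many subtrees. Lemma 1 is an algorithmic form of Lozanovskii's factorization [11], known in networking as proportional fairness [12]. The grouping of variables in Theorem 2 is standard; see [13].

## III. Problem Formulation

### A. Training Latency

There are $M\ge2$ tiers. Tier $m$ has $J_m$ entities, with $J_1=N$ and $J_M=1$, and link $m$ joins tiers $m$ and $m+1$. We call the hierarchy *branching* if $J_m\ge2J_{m+1}$ for all $m<M$.

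A cut vector $\mathbf c$ satisfies $1\le c_1\le\dots\le c_{M-1}\le L$, and we set $c_0=0$ and $c_M=L$. Tier $m$ holds layers $c_{m-1}+1,\dots,c_m$. These are constraints C2–C4 of [1], which allow a tier to be empty. Constraint C5 limits the total memory of the layers on each tier $m<M$.

Let $W_m(\mathbf c)$ be the total forward and backward workload of the layers on tier $m$. Let $\psi_l$ and $\chi_l$ be the sizes of the activations and their gradients at layer $l$, and let $b$ be the batch size. Client $n$ has given computing speeds $f_{m,n}$ and link rates $r^A_{m,n},r^G_{m,n}$. One round of split training takes

$$
T_S(\mathbf c)=\max_n\left\{\sum_{m=1}^M\frac{W_m(\mathbf c)}{f_{m,n}}+\sum_{m=1}^{M-1}\left(\frac{b\psi_{c_m}}{r^A_{m,n}}+\frac{b\chi_{c_m}}{r^G_{m,n}}\right)\right\}.
$$

Tier $m<M$ is aggregated every $I_m\in\mathbb N^+$ rounds. One aggregation takes time $A_m(\mathbf c)$. This is the parameter size of the tier's layers times a constant set by the fed-server rates, and it is zero if $J_m=1$.

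### B. Joint MS and MA Problem

The convergence bound of [1] involves a target accuracy $\varepsilon$, smoothness $\beta$, learning rate $\gamma$, and layer-wise variances $\sigma_l^2$ and second moments $G_l^2$. Put

$$
\kappa=\varepsilon-\frac{\beta\gamma}{N}\sum_l\sigma_l^2>0,\qquad D_m(\mathbf c)=\frac{4\beta^2\gamma^2}{\kappa}\sum_{l=c_{m-1}+1}^{c_m}G_l^2,
$$

$$
B=T_S(\mathbf c)+\sum_{m<M}\frac{A_m(\mathbf c)}{I_m},\qquad D=\sum_{m<M}\mathbb 1_{\{I_m>1\}}I_m^2D_m(\mathbf c).
$$

Up to a factor that does not depend on the decisions, problem $\mathcal P'$ of [1] is

$$
\min_{\mathbf I,\mathbf c}\ \Theta(\mathbf I,\mathbf c)=\frac{B}{1-D}\qquad\text{subject to }D<1\text{ and the memory limits.}\tag{1}
$$

We assume that the instance is feasible and its data are rational, with positive workloads, sizes, speeds, rates and $G_l^2$. An empty tier has $A_m=D_m=0$, and a nonempty tier has finitely many feasible intervals. Hence the minimum, OPT, is attained.

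A randomized $\rho$-approximation returns a feasible pair with $\Theta\le\rho\cdot\mathrm{OPT}$ with probability at least $2/3$. We write $S=\max\{M,L,N\}$, use "poly" for a polynomial in the input length, and take $\log$ to base 2.

## IV. Solution Approach

BCD [1, Algorithm 2] alternates between optimizing $\mathbf I$ for the current cuts and optimizing $\mathbf c$ for the current intervals. Solving both steps exactly gives no approximation guarantee.

**Proposition 1.** *For every integer $K\ge1$, there are an instance with $M=L=N=2$ and a feasible initial cut from which BCD returns a value of at least $(K/2)\,\mathrm{OPT}$.*

*Proof.* See Appendix A.

Our scheme searches over loads instead of cuts. Let $d=4M-3$. The *load vector* $\mathbf z(\mathbf I,\mathbf c)\in\mathbb R^d_{\ge0}$ lists $W_m$ for $m\le M$, and $\psi_{c_m}$, $\chi_{c_m}$ and $A_m/I_m$ for $m<M$. Then

$$
B=\|\mathbf z\|:=\max_n\langle\mathbf q_n,\mathbf z\rangle,
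$$

where $\mathbf q_n$ has the positive entries $1/f_{m,n}$, $b/r^A_{m,n}$, $b/r^G_{m,n}$ and $1$. On the nonnegative orthant, $\|\cdot\|$ is monotone, homogeneous and subadditive.

Every solution has $B_{\rm lo}\le B\le B_{\rm hi}$. Here $B_{\rm lo}$ is the total workload divided by the largest speed, and $B_{\rm hi}$ is the value of $\|\cdot\|$ at the vector of coordinatewise maximum loads. The quantity $\log(B_{\rm hi}/B_{\rm lo})$ is polynomial in the input length.

**Lemma 1.** *In polynomial time, one can compute $\mathbf u>0$ such that $\|\mathbf u\|\le1$ and $\sum_jz_j/u_j\le5d\|\mathbf z\|$ for all $\mathbf z\ge0$.*

*Proof.* See Appendix B.

**Algorithm 1** (accuracy $\eta\in(0,1]$).

1. Compute $\mathbf u$ as in Lemma 1.
2. For every power of two $\Lambda\in[B_{\rm lo},2B_{\rm hi}]$ and every $\mathbf k\in\mathbb Z_{\ge1}^d$ with $\sum_jk_j\le11d/\eta$, form the caps $y_j=\eta\Lambda k_ju_j/2$.
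3. For each $\mathbf y$, minimize $D$ subject to $\mathbf z\le\mathbf y$ and the memory limits.
4. Among the pairs found with $D<1$, return one with the smallest $\Theta$.

**Theorem 1.** *Algorithm 1 is a deterministic $(1+\eta)$-approximation for (1) and runs in time $(30/\eta)^{4M}\cdot\mathrm{poly}$.*

*Proof.* See Appendix B.

A branching hierarchy has $2^M\le2N$, which gives the following.

**Corollary 1.** *On branching hierarchies, (1) has a polynomial-time approximation scheme with running time $(2N)^{4\log(30/\eta)}\cdot\mathrm{poly}$.*

**Insight 1.** The size of the grid depends on neither $L$ nor $N$. By comparison, there are $\binom{L+M-2}{M-1}$ cut vectors, which can be superpolynomial even on a branching hierarchy. The gain is asymptotic: with three tiers and sixteen layers, there are far fewer cut vectors than grid points.

For deep hierarchies, we trade accuracy for time.

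**Proposition 2.** *Let $k\ge2$ be an integer and $H=\lceil\log_kM\rceil$. Problem (1) has a randomized $12(H+2)\ln(6N)$-approximation running in time $(LM)^{O(kH)}\cdot\mathrm{poly}$.*

*Proof.* See Appendix C.

## V. Lower Bound Analysis

**Assumption 1** (randomized ETH). *For some $\alpha_*>0$, no bounded-error randomized algorithm decides 3-SAT on $s$ variables in time $O(2^{\alpha_*s})$.*

Call an instance *plain* if all layers have unit workload, $\chi_l=\psi_l$, uplink and downlink rates agree, memory limits are inactive, and every number has $O(\log S)$ bits.

**Theorem 2.** *Under Assumption 1, there are constants $\alpha,\eta_0>0$ such that, for every fixed $\eta\in(0,\eta_0]$, no randomized $(1+\eta)$-approximation for plain instances*

1. *runs in time $(1/\eta)^{\alpha M}\cdot\mathrm{poly}$, or*
2. *runs in time $O(S^{\alpha\log(1/\eta)})$ on branching hierarchies.*

*Proof.* See Appendix D.

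Thus the exponents in Theorem 1 and Corollary 1 can be improved only by constant factors.

For unrestricted depth, call $\tau:\mathbb N\to\mathbb N$ a *budget* if it is nondecreasing, computable in time polynomial in $S$, and satisfies $\tau(S)\ge\log^3S$ and $\tau(2S)\le\tau(S)^2$ for large $S$.

**Theorem 3.**

1. *It is NP-hard to approximate (1) on plain instances within any constant factor.*
2. *Under Assumption 1, there is a constant $\alpha>0$ with the following property. Let $\tau$ be a budget with $\tau(S)\le S^{\alpha/\log\log S}$ for large $S$. Then no randomized algorithm running in time $2^{O(\tau(S))}\cdot\mathrm{poly}$ achieves ratio $\alpha\log^2S/\log\tau(S)$ on all large plain instances.*

*Proof.* See Appendix E.

For such a budget, take $k=\lfloor\tau^{1/3}\rfloor$ in Proposition 2. Then $H=O(\log S/\log\tau)$ and $kH\log(LM)=O(\tau^{1/3}\log^2S)=O(\tau)$. The two bounds therefore match.

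**Corollary 2.** *Under Assumption 1, for every budget covered by Theorem 3, the best ratio for (1) in randomized time $2^{O(\tau(S))}\cdot\mathrm{poly}$ is*

$$
\Theta\!\left(\frac{\log^2S}{\log\tau(S)}\right).
$$

*In particular, it is $\Theta(\log^2S/(a\log\log S))$ for $\tau=\lceil\log^aS\rceil$ with fixed $a\ge3$.*

**Insight 2.** The reductions use only two facts about $D$: it is nonnegative, and it vanishes when all intervals equal one. Replacing $D$ by a sharper drift bound with these properties leaves both lower bounds intact. The difficulty lies in choosing common cuts for clients with different resources.

## VI. Conclusions

Under randomized ETH, we have obtained matching bounds for the joint MS and MA problem in two regimes. Near-optimal solutions cost $(1/\eta)^{\Theta(M)}$ time, up to polynomial factors, and so are available in polynomial time on branching hierarchies. With unrestricted depth, quasi-polynomial time attains a ratio of order $\log^2S/\log\log S$ and no better. This last lower bound also covers polynomial-time algorithms, but we do not give a polynomial-time algorithm that matches it.

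## Appendix

### A. Proof of Proposition 1

Take two identical clients. Give both tiers the same speed, so that computation takes time $1/2$ for either cut. Choose the activation sizes, parameter sizes and second moments so that

$$
(T_S,A_1,D_1)=\begin{cases}(K,\ 1/2,\ 1/(32K)),&c_1=1,\\(1,\ 1,\ 1),&c_1=2.\end{cases}
$$

At cut 1, interval 2 is better than interval 1, since

$$
\frac{K+1/4}{1-1/(8K)}<K+\frac12.
$$

BCD started at cut 1 therefore chooses $I_1\ge2$. For such an interval, cut 2 has $D\ge4$ and is infeasible. BCD stays at cut 1, where $\Theta\ge K$. However, cut 2 with $I_1=1$ has value 2. ∎

### B. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $\mathcal K=\{\mathbf z\ge0:\|\mathbf z\|\le1\}$, a polytope. Start with $u_j=1/(d\|\mathbf e_j\|)$, so that $\mathbf u\in\mathcal K$.

By linear programming, find a vertex $\mathbf z$ of $\mathcal K$ that maximizes $\sum_jz_j/u_j$. If the maximum is at most $5d$, stop; homogeneity gives the claim. Otherwise, replace $\mathbf u$ by $\mathbf u'=(d\mathbf u+\mathbf z)/(d+1)\in\mathcal K$. Then

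$$
\prod_j\frac{u_j'}{u_j}=\left(1+\frac1d\right)^{-d}\prod_j\left(1+\frac{z_j}{du_j}\right)\ge\frac1e\left(1+\frac1d\sum_j\frac{z_j}{u_j}\right)>\frac6e>2.
$$

Every point of $\mathcal K$ has $j$-th coordinate at most $1/\|\mathbf e_j\|$. So $\prod_ju_j$ can grow by a factor of at most $d^d$, and there are at most $d\log d$ updates. Each update averages with a vertex of the same polytope, so bit lengths remain polynomial. ∎

*Proof of Theorem 1.* Step 3 is a shortest path computation from $(0,0)$ to $(M,L)$ on the vertices $(m,c)$. An edge $(m-1,c)\to(m,c')$ with $c'\ge\max\{c,1\}$ places layers $c+1,\dots,c'$ on tier $m$.

For $m<M$, keep this edge if it obeys the memory limit and the caps on $W_m$, $\psi_{c'}$ and $\chi_{c'}$. Label it with the least positive integer $I_m$ for which $A_m/I_m$ obeys its cap, and give it length $\mathbb 1_{\{I_m>1\}}I_m^2D_m$. For $m=M$, check only the workload cap and use length zero. Lengths are nondecreasing in $I_m$, so a shortest path solves Step 3 exactly.

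Let an optimal solution have values $\mathbf z^*,B^*,D^*$. Step 2 tries some $\Lambda\in[B^*,2B^*]$. For this $\Lambda$, put

$$
k_j=1+\left\lfloor\frac{2z_j^*}{\eta\Lambda u_j}\right\rfloor.
$$

Lemma 1 gives $\sum_jk_j\le d+10d/\eta\le11d/\eta$, so this vector is tried. Its caps satisfy

$$
\mathbf z^*\le\mathbf y\le\mathbf z^*+(\eta\Lambda/2)\mathbf u.
$$

The pair found for these caps has $D\le D^*$ and $B\le\|\mathbf y\|\le(1+\eta)B^*$. Its value is therefore at most $(1+\eta)\mathrm{OPT}$.

There are polynomially many values of $\Lambda$. The number of vectors $\mathbf k$ is $\binom{\lfloor11d/\eta\rfloor}{d}\le(11e/\eta)^d\le(30/\eta)^{4M}$. ∎

### C. Proof of Proposition 2

*Removing the denominator.* Use vertices $(m,c,t)$ with $0\le t\le2M$ and source $(0,0,0)$. For $m<M$, join $(m-1,c,t)$ to $(m,c',t')$ if $c'\ge\max\{c,1\}$, $t'\ge t$, and the memory limit holds. Label this edge with the largest $I_m$ such that

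$$
\mathbb 1_{\{I_m>1\}}I_m^2D_m\le\frac{t'-t}{4M},
$$

taking $I_m=1$ for an empty tier. Its cost for client $n$ is that client's latency on tier $m$ and link $m$, plus $A_m/I_m$. Finally, join each $(M-1,c,t)$ to a sink, at the cost of computing the remaining layers on tier $M$.

A source–sink path yields a solution with $D\le1/2$ whose $B$ equals the largest client cost of the path. Hence $\Theta\le2B$.

Conversely, take an optimal solution and replace each $I_m$ by $\max\{1,\lfloor I_m/2\rfloor\}\ge I_m/3$. The result has $B\le3\,\mathrm{OPT}$ and $D\le1/4$. Rounding each term of $D$ up to a multiple of $1/(4M)$ uses fewer than $2M$ units in total. So some path costs every client at most $3\,\mathrm{OPT}$.

*The linear program, following [8], [9].* Append zero-cost edges after the sink so that paths have $k^H$ edges. A *segment* of height $h$ is a pair of vertices joined by a path of $k^h$ edges. For $h\ge1$, a *split* of it chooses $k-1$ intermediate vertices that divide it into $k$ segments of height $h-1$.

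Form a tree whose root is the source–sink segment. The children of a segment are its splits, and the children of a split are its $k$ segments. The leaves are edges $e$, with client costs $\mathrm{cost}_n(e)$. The tree has $(LM)^{O(kH)}$ nodes.

Given $\Lambda$, seek $x_v\ge0$ on the nodes such that the root has value 1, a segment's value is the sum of its children's values, and each child of a split has the split's value. Require also

$$
\sum_{\text{leaves }e\text{ in the subtree of }v}x_e\,\mathrm{cost}_n(e)\le\Lambda x_v\qquad\text{for all }v,n.\tag{2}
$$

A path costing every client at most $\Lambda$ gives a 0–1 solution. Doubling $\Lambda$ from $B_{\rm lo}$ therefore finds a feasible program with $\Lambda\le6\,\mathrm{OPT}$.

*Rounding.* Starting at the root, choose one split of each visited segment with probability proportional to its value, and visit the split's children independently. The visited leaves form a path.

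Fix a client. Conditional on visiting $v$, let $X_v$ be its cost in the subtree of $v$, divided by $\Lambda$. By (2), $\mu_v=\mathbb EX_v\le1$. Put $\lambda=1/(H+2)$, $\theta_0=e^\lambda-1$ and $\theta_h=e^{\theta_{h-1}}-1$. We claim that every segment of height $h$ satisfies

$$
\mathbb Ee^{\lambda X_v}\le1+\theta_h\mu_v.
$$

For a leaf, this is convexity. For a split $v$ whose children $w$ have height $h-1$, independence and convexity give

$$
\mathbb Ee^{\lambda X_v}\le\prod_w(1+\theta_{h-1}\mu_w)\le e^{\theta_{h-1}\mu_v}\le1+\theta_h\mu_v.
$$

Averaging over splits proves the claim.

Since $e^{1/t}-1\le1/(t-1)$ for $t>1$, induction gives $\theta_h\le1/(H+1-h)$. Thus $\mathbb Ee^{\lambda X_{\rm root}}\le2$. By Markov's inequality and a union bound, with probability at least $2/3$ every client pays at most $\Lambda(H+2)\ln(6N)$. Combining this with $\Theta\le2B$ and $\Lambda\le6\,\mathrm{OPT}$ completes the proof. ∎

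### D. Proof of Theorem 2

It is convenient to describe resources by their reciprocals. A *priced instance* has positive integer activation sizes $\psi_l$, tier prices $\pi_{m,n}\ge0$ and link prices $\pi'_{m,n}\ge0$. Its objective is

$$
T(\mathbf c)=\max_n\left\{\sum_m\pi_{m,n}(c_m-c_{m-1})+\sum_{m<M}\pi'_{m,n}\psi_{c_m}\right\}.
$$

In our constructions, unspecified prices are zero and all numbers have $O(\log S)$ bits.

**Lemma 2.** *Such a priced instance yields, in polynomial time, a plain instance with the same $M,L,N$ and any prescribed hierarchy, such that $\min T\le\mathrm{OPT}\le\min T+1/2$.*

*Proof.* Let $\zeta=1/(4L+4M\max_l\psi_l)$. Take $b=1$, $\chi=\psi$, unit workloads, and

$$
f_{m,n}=\frac1{\pi_{m,n}+\zeta},\qquad r^A_{m,n}=r^G_{m,n}=\frac2{\pi'_{m,n}+\zeta}.
$$

Then $T\le T_S\le T+1/4$. Unit parameter sizes and fed-server rates $8L$ give $\sum_mA_m\le1/4$. Set $\beta=\gamma=\varepsilon=G_l=1$ and $\sigma_l=0$, and make the memory limits inactive. Every feasible pair has $\Theta\ge T(\mathbf c)$, and $\Theta(\mathbf 1,\mathbf c)\le T(\mathbf c)+1/2$. ∎

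By the deterministic reductions of [14], Assumption 1 gives a constant $\alpha_0>0$ such that 3-coloring of $\nu$-vertex graphs has no bounded-error algorithm with running time $O(3^{\alpha_0\nu})$.

Given $\eta\le1/45$, let $Q=3^t$ be the largest power of three with $5Q^2\le1/\eta$. Then $Q\ge3$ and $1/\eta<45Q^2\le Q^6$. Add isolated vertices so that $\nu=kt$ with $k\ge2$, and divide the vertices into $k$ groups of size $t$. Number the colorings of each group from $1$ to $Q$.

For $i<j$ and $a,a'\in\{0,\dots,Q\}$, call $(i,a,j,a')$ *bad* if $aa'=0$, or if colorings $a$ and $a'$ make some edge within the union of groups $i$ and $j$ monochromatic.

Use $M=2k$ tiers and $L=kQ$ layers, with

$$
\psi_{(i-1)Q+x}=1+x(Q-x),\qquad0\le x\le Q.
$$

Put $\Lambda=2Q^2+1$. There are two kinds of clients.

- For each $i$, one client has price $\Lambda/Q$ on tiers $2i-1$ and $2i$.
- For each bad $(i,a,j,a')$, one client has price $(2Qa-a^2)/Q$ on tier $2i-1$, price $(Q^2-a^2)/Q$ on tier $2i$, and price 1 on the link between them. It also has the corresponding prices for $(j,a')$.

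Suppose $T(\mathbf c)<\Lambda+1$. The clients of the first kind allow at most $Q$ layers on each pair of tiers, so each pair holds exactly $Q$. Let $x_i$ be the number on tier $2i-1$. The identity

$$
x\,\frac{2Qa-a^2}{Q}+(Q-x)\frac{Q^2-a^2}{Q}+1+x(Q-x)=Q^2+1-(x-a)^2
$$

shows that a client of the second kind pays

$$
\Lambda+1-(x_i-a)^2-(x_j-a')^2.\tag{3}
$$

Hence no $(i,x_i,j,x_j)$ is bad, and the $x_i$ form a proper coloring. Conversely, by (3), a proper coloring gives cuts with $T\le\Lambda$.

By Lemma 2, $\mathrm{OPT}\le\Lambda+1/2$ for 3-colorable graphs, and $\mathrm{OPT}\ge\Lambda+1$ otherwise. Since $\eta(2\Lambda+1)=\eta(4Q^2+3)<1$, a $(1+\eta)$-approximation separates the two cases. With $\alpha=\alpha_0/24$,

$$
(1/\eta)^{\alpha M}\le Q^{12\alpha k}=3^{\alpha_0\nu/2}.
$$

This proves part 1.

For part 2, make $2^{M-1}$ copies of each client and take $J_m=N/2^{m-1}$ for $m<M$. This hierarchy is branching, and $T$ is unchanged. For fixed $\eta$,

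$$
S\le2^M\nu^{O(1)},\qquad S^{\alpha\log(1/\eta)}\le(1/\eta)^{\alpha M}\nu^{O(1)}.
$$

Writing down the instance takes time $2^{2\nu/t}\nu^{O(1)}$. Choose $\eta_0\le1/45$ small enough that $t\ge4/\alpha_0$. The total time is again at most $3^{\alpha_0\nu/2}\nu^{O(1)}$, a contradiction. ∎

### E. Proof of Theorem 3

We first build a tree of choices with a large gap. We then construct a model and a network in which every low-latency cut vector must make such choices.

#### 1) A tree of choices

We use the following form of the PCP theorem [15]. There are a constant $\delta\in(0,1/3]$ and a polynomial-time map from 3-CNF formulas to formulas with exactly three distinct variables per clause. The map preserves satisfiability. If its input is unsatisfiable, every assignment violates at least a $3\delta$ fraction of the output clauses.

Call the clauses and variables of the output *items*, and number them $1,\dots,p$. Each item has seven *options*. The options of a clause are its seven satisfying assignments. Option $a$ of a variable gives it the value $a\bmod2$. A *labeling* chooses one option for each item.

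A *test* is a triple $(C,x,y)$, where $C$ is a clause, $x$ is one of its variables, and $y\in\{0,1\}$. It *hits* the options of $C$ that give $x$ the value $y$, and the options of $x$ that give it the value $1-y$.

If a labeling's options for $C$ and $x$ agree on $x$, the test hits exactly one chosen option. If they disagree, it hits two for one value of $y$ and none for the other. Consequently:

- For a satisfiable formula, some labeling has exactly one chosen option hit by each test.
- For an unsatisfiable formula and any labeling, a uniformly random test hits $1+\xi$ chosen options. Here $\xi$ is symmetric on $\{-1,0,1\}$ and $\Pr(\xi\ne0)\ge\delta$.

Consider the tree of depth $H$ in which each internal node has $7p$ children, indexed by item–option pairs $(i,a)$. A *strategy* assigns a labeling to every internal node. A *probe* assigns a test to every internal node.

A node is *selected* if each step of its path from the root is chosen by the labeling at that step. It is *hit* if each step is hit by the test at that step. It is *live* if it is both selected and hit. Let $Z_h$ count the live nodes of depth $h$. For a satisfiable formula, some strategy has $Z_H=1$ against every probe.

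**Lemma 3.** *Let $U=2^j$ with $1\le j\le H/2$. For an unsatisfiable formula, any strategy and a uniformly random probe,*

$$
\Pr\left(Z_H\ge\delta UH^2/64\right)\ge(\delta/32)^{UH}.
$$

*Proof.* Condition on the tests at depths less than $h$, and suppose $Z_h=z\ge1$. Then $Z_{h+1}=z+Y$, where $Y$ is a sum of $z$ independent variables $\xi$ as above. Put $V=\mathbb EY^2\ge\delta z$. Since $\mathbb EY^4\le3V^2+V$, the Paley–Zygmund inequality and symmetry give

$$
\Pr\left(Y\ge\sqrt{\delta z/2}\right)\ge\frac18\cdot\frac{V^2}{3V^2+V}\ge\frac{\delta}{32}.
$$

On this event, $\sqrt{Z_{h+1}}\ge\sqrt z+\sqrt\delta/4$. Iterating,

$$
\Pr\left(Z_h\ge\delta h^2/16\right)\ge(\delta/32)^h.\tag{4}
$$

With probability at least $(\delta/2)^{U-1}$, every live node of depth less than $j$ has two live children. There are then $U$ live nodes of depth $j$. Their subtrees have independent tests and depth $H-j\ge H/2$. Applying (4) to each gives the required value of $Z_H$ with total probability at least $(\delta/2)^{U-1}(\delta/32)^{U(H-j)}\ge(\delta/32)^{UH}$. ∎

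#### 2) Realizing the tree by cut layers

**Lemma 4.** *Given $H\ge1$, an integer $g\ge2$ and a list of $N'$ probes, one can construct a priced instance with*

$$
L\le M\le g(21p^2g)^H,\qquad N=M+N',
$$

*in time polynomial in its size, such that:*

1. *If some strategy has $Z_H\le1$ against every listed probe, then $\min T\le2$.*
2. *If every strategy has $Z_H\ge g$ against some listed probe, then $\min T\ge g$.*

*Proof.* We define model blocks $\mathcal X_h$ of $L_h$ layers and network blocks $\mathcal Y_h$ of $M_h$ tiers. The block $\mathcal X_0$ has $g$ layers, and $\mathcal Y_0$ has $g$ tiers. For $h\ge1$, put $P_h=7pgM_{h-1}$.

- $\mathcal X_h$ contains *spacers* $0,\dots,p$ in order, each a run of $P_h$ layers. Between spacers $i-1$ and $i$ lies *sub-block* $i$, a copy of $\mathcal X_{h-1}$.
- $\mathcal Y_h$ contains *corridors* $0,\dots,p$ in order, each a run of $P_h$ tiers. Between corridors $i-1$ and $i$ lie seven consecutive *slots* $(i,1),\dots,(i,7)$, each a copy of $\mathcal Y_{h-1}$.

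The model is $\mathcal X_H$ and the network is $\mathcal Y_H$. The size bounds follow from $g\le L_h\le M_h$ and

$$
M_h=7pM_{h-1}\bigl(1+(p+1)g\bigr)\le21p^2gM_{h-1}.
$$

The nested copies of $\mathcal Y_{H-h}$ correspond to the tree nodes of depth $h$.

For $l<L$, let $h_X(l)$ be the least $h$ such that layers $l$ and $l+1$ lie in a common copy of $\mathcal X_h$, and set $h_X(L)=H$. Define $h_Y(m)$ in the same way for tiers $m$ and $m+1$. Set

$$
\psi_l=g^{H-h_X(l)}.
$$

There are two kinds of clients.

- For each tier $m$, a *guard* has price 1 on that tier and, if $m<M$, price $g^{h_Y(m)-H}$ on link $m$. It pays the number of layers on tier $m$, plus $g^{h_Y(m)-h_X(c_m)}$ if $m<M$.
- For each listed probe, one client has price $1/g$ on every tier of the copies of $\mathcal Y_0$ that correspond to hit leaves.

Since $g^H\le M$, all numbers have $O(\log S)$ bits.

*Part 1.* Place the model recursively according to the strategy. At each selected internal node, put spacer $i$ on corridor $i$, one layer per tier. Put sub-block $i$ in slot $(i,a_i)$, where $a_i$ is the chosen option. At a selected leaf, put one layer on each tier.

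Every tier then holds at most one layer, and the first and last layers lie on the first and last tiers. Consider link $m$ and let $h=h_X(c_m)$. Layers $c_m$ and $c_m+1$ lie on opposite sides of this link. They belong to one copy of $\mathcal X_h$, which was placed inside one copy of $\mathcal Y_h$. Hence $h_Y(m)\le h$, and every guard pays at most 2.

A leaf block holds $g$ layers if the leaf is selected, and none otherwise. Each probe client therefore pays $Z_H\le1$.

*Part 2.* Suppose $T(\mathbf c)<g$. The guards imply that

$$
\text{every tier holds fewer than }g\text{ layers, and }h_X(c_m)\ge h_Y(m)\text{ for every }m<M.\tag{5}
$$

We claim that if a copy of $\mathcal X_h$ lies inside a copy of $\mathcal Y_h$, where $h\ge1$, then its sub-block $i$ lies inside one of the slots $(i,1),\dots,(i,7)$.

Within this copy of $\mathcal Y_h$, every link that is not interior to a slot has $h_Y=h$. Every cut position interior to a sub-block has $h_X\le h-1$. By (5), each sub-block therefore lies inside one slot or on one corridor tier. The latter is impossible, because a sub-block has at least $g$ layers. Say that sub-block $i$ lies in slot $(j_i,a_i)$.

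By (5), all the slots together hold fewer than $7pM_{h-1}g=P_h$ layers. So each spacer $i$ has a layer on some corridor $t_i\in\{0,\dots,p\}$. Layers are placed in order, which gives

$$
t_{i-1}<j_i\le t_i\qquad(1\le i\le p).
$$

Thus $0\le t_0<t_1<\dots<t_p\le p$. This forces $t_i=i$ and $j_i=i$, proving the claim.

Apply the claim from the root downward. The options $a_i$ define a labeling at each selected node, and we label the other nodes arbitrarily. For this strategy, the block of every selected leaf holds at least $g$ layers. Each probe client therefore pays at least its value of $Z_H$. One of these values is at least $g$, contradicting $T(\mathbf c)<g$. ∎

#### 3) Proof of part 1

Fix a constant $H$ and take $g=2^H$. A test hits at most eight options, so a probe hits fewer than $8^H$ internal nodes. The tests at those nodes determine which leaves are hit. We can therefore list, in polynomial time, one probe for every possible set of hit leaves.

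For an unsatisfiable formula, every labeling has a test that hits two chosen options. Hence every strategy has $Z_H=2^H$ against some listed probe. By Lemmas 2 and 4, it is NP-hard to distinguish $\mathrm{OPT}\le5/2$ from $\mathrm{OPT}\ge2^H$. Since $H$ is arbitrary, part 1 follows. ∎

#### 4) Proof of part 2

Take $g=\lfloor\delta UH^2/64\rfloor$, with $U$ and $H$ fixed below, and sample

$$
N'=\left\lceil2(7p)^H(32/\delta)^{UH}\right\rceil
$$

independent uniform probes. The tree has at most $2(7p)^{H-1}$ internal nodes, so there are at most $\exp((7p)^H)$ strategies. Suppose the formula is unsatisfiable. By Lemma 3 and a union bound, the probability that some strategy has $Z_H<g$ against every sampled probe is at most

$$
\exp\bigl((7p)^H-2(7p)^H\bigr)\le e^{-7}.
$$

Lemmas 2 and 4 now give $\mathrm{OPT}\le5/2$ for satisfiable formulas. For unsatisfiable formulas, they give $\mathrm{OPT}\ge g$ with probability at least $1-e^{-7}$.

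Let the original formula have $s$ variables, with $s$ large, so that $p\le s^{O(1)}$. Whenever $U\le\log s$ and $1\le H\le s$, we have $M,L,N\le s^{CH}$ for an absolute constant $C\ge1$.

Let $S$ be the largest power of two with $\tau(S)\le\sqrt s$. Since $\tau(S)^2\ge\tau(2S)>\sqrt s$,

$$
\log s\le4\log\tau(S)\le\frac{4\alpha\log S}{\log\log S}.
$$

Choose

$$
H=\left\lfloor\frac{\log S}{C\log s}\right\rfloor,\qquad j=\lfloor\log\log s\rfloor,\qquad U=2^j.
$$

Then $H\le\log S\le\tau(S)\le s$. If $\alpha\le1/(12C)$, we also have $s\le S$ and $H\ge2\log\log S\ge2j$. So Lemma 3 applies, and $M,L,N\le S$. Duplicate a client until $N=S$, which leaves $T$ unchanged.

Since $U\ge(\log s)/2$, there is an absolute constant $\alpha_1>0$ such that

$$
g\ge\frac{4\alpha_1\log^2S}{\log s}\ge\frac{\alpha_1\log^2S}{\log\tau(S)}.
$$

Take $\alpha=\min\{1/(12C),\alpha_1/3\}$. Run the assumed approximation algorithm, and accept if it returns a feasible pair of value less than $g$. A satisfiable formula is accepted with probability at least $2/3$, and an unsatisfiable one with probability at most $e^{-7}$. The total time is $2^{O(\tau(S))}S^{O(1)}=2^{O(\sqrt s)}$, which contradicts Assumption 1. ∎
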